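\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Identification and a Sharp Root-$N$ Horizon in the\\ Low-rank Tensor Block Hazard Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what the low-rank tensor block hazard model of Gao, Zhang and Yang can learn from data in which each customer churns only once. The customer loadings are a linear function of covariates plus a hidden part whose distribution is unknown. With $r$ customer factors and the logistic link, we show that $r+1$ periods identify the model, under no condition on the hidden distribution. Parametric accuracy, however, reaches only a limited distance along the time mode. If the covariate density decays like $\exp(-|x|^\nu)$, the coefficient of period $t>r$ can be estimated at rate $N^{-1/2}$ when $(t-r)(\nu-1)<1$, and no estimator attains this rate when $(t-r)(\nu-1)>1$. Gaussian covariates make period $r+1$ critical, and we find the exact threshold at every rank. At rank one, the covariance between the covariate indices of the first two periods must be compared with $\pi$. The upper and lower bounds both come from counting the poles of the Laplace transform of a retention curve.
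\end{abstract}

\section{Introduction}

A company that sees churn fall with tenure has two possible explanations. Individual customers may become more loyal, or the disloyal ones may have left already. The two call for different retention strategies, and telling them apart requires a model of individual hazards.

\citet{gao} proposed such a model. They arrange the retention log-odds in a tensor indexed by customer, time and treatment, with low rank in the first two modes and clusters in the third. They also split each customer's loading into a part explained by covariates and a hidden remainder. Their estimator fits the remainder separately for every customer. With $N$ customers and $T$ periods, their error bound contains a term of order $(N\vee T)/(NT)\ge 1/T$, so it does not vanish as customers are added. Indeed, each customer reveals just one of $T+1$ possible lifetimes.

The temporal factors, the core and the clusters are shared by all customers, and one might hope to learn them anyway. Are they determined by one lifetime per customer? If so, for which periods can the tensor be estimated at the parametric rate? We treat the hidden remainder as a random effect with an arbitrary distribution and obtain the following answers, where $r$ is the number of customer factors.
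\begin{itemize}
\item[1)] Identification: $r+1$ periods determine the law of a customer's whole time-by-treatment array given the covariates. No moment condition, exclusion restriction or large support is needed. In general $r$ periods do not suffice.
\item[2)] A Root-$N$ Horizon: if the covariates have tail exponent $\nu>1$, root-$N$ estimation extends to the periods $r<t<r+1/(\nu-1)$ and fails for all $t>r+1/(\nu-1)$. Neither longer follow-up nor further treatments remove the failure.
\item[3)] An Exact Gaussian Threshold: for Gaussian covariates, period $r+1$ is governed by a matrix inequality $\Sigma\succ\pi Q$ with an explicit $Q$.
\item[4)] Methodology: we build moment conditions that cancel the hidden distribution and attain the parametric rate without propensity scores. Comparing two treatment clusters gives this rate in the first $r$ periods for every $\nu$, whereas a single cluster gives it in no period when $\nu>2$.
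\end{itemize}

\section{Related Work}

Separating duration dependence from heterogeneity is a classical problem. In continuous time, the mixed proportional hazard model with a scalar frailty is identified under a finite mean \citep{er} or a tail restriction \citep{hs}. For grouped durations, \citet{brinch} obtains identification and \citet{hw} obtain root-$N$ estimators by using covariates that vary over time. \citet{liu} describes how little survival data reveal about individuals without such structure.

The closest models are the sequential binary choice models of \citet{ch} and \citet{hn}. Their arguments remove earlier selection by varying the indices of different periods separately. A low-rank tensor rules this out, since any $r+1$ indices are collinear. In our proof this collinearity is what identifies the scale. A recent preprint \citep{probit} dispenses with separate variation for sequential probit models. It uses analyticity to leave the support of the covariates, as we do. A single period of our model is a logistic regression with Berkson error, which \citet{shklyar} identifies when the error is Gaussian. Here the hidden distribution is multivariate and unrestricted.

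Identified parameters can have zero information. Examples occur in mixed hazard models \citep{hahn,rw} and binary panels \citep{chamberlain}, and \citet{kt} show that rates can depend on the tails of the regressors. See \citet{vdv} and \citet{esc} for the general theory. We are not aware of an earlier result that locates the last period with a parametric rate, or an exact variance threshold for it.

Several of our tools are borrowed. Moment conditions free of the mixing law are the subject of functional differencing \citep{bonhomme}. Ours average over the covariates and take the form of the cross relation in blind channel identification \citep{xu}. The weights are minimax balancing weights \citep{hirshberg}. Lemma~\ref{lem:poles} is a quantitative analogue, for real exponents, of the continuation of Mellin transforms in \citet{np}. Proving completeness by counting zeros of an entire function is the method of M\"untz-type theorems; see \citet{zalik} for Gaussian translates.

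\section{Basic setup}

\subsection{Notation and preliminaries}

We write $[t]=\{1,\dots,t\}$ and $f(\theta)=1/(1+e^{-\theta})$. The symbols $\succ,\succeq$ refer to the positive definite order, and $c,C$ are positive constants that may change between lines. For a function $u$ and a probability measure $G$ on $\R^r$, let
\[
(u\star G)(y)=\int u(y+\xi)\,dG(\xi),\qquad \tilde u(\lambda)=\int e^{-\lambda\cdot y}u(y)\,dy .
\]
Ordinary convolution is denoted by $*$. We write $\lambda=\mu+\ii\omega$ with $\mu,\omega\in\R^r$, and the dot product is bilinear.

\subsection{Tensorized hazard model and assumptions}

Customer $i$ has covariates $X_i\in\R^d$, a treatment $A_i\in[L]$, and potential retention indicators $Y_{i,t,l}$, nonincreasing in $t$, with $Y_{i,0,l}=1$. The model of \citet{gao}, with the logistic link and covariate-assisted loadings, has parameter tensor
\[
\Theta=\mathcal S\times_1U_1\times_2U_2\times_3M,\qquad U_1=XB+\Xi .
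\]
Here $\mathcal S$ is an $r\times r_2\times r_3$ core with slices $\mathcal S_k\in\R^{r\times r_2}$. The rows of $U_2$ are $v_1,\dots,v_T$ and the rows of $\Xi$ are $\xi_1,\dots,\xi_N$. The membership matrix $M$ assigns treatment $l$ to one of $r_3$ nonempty clusters, $k(l)$. Entrywise,
\[
\theta_{i,t,l}=(B^\top X_i+\xi_i)\cdot w_{t,l},\qquad w_{t,l}=\mathcal S_{k(l)}v_t .
\]
Our estimand is $\beta_{t,l}=Bw_{t,l}\in\R^d$, the effect of the covariates on a customer's own log-odds in period $t$ under treatment $l$. It does not depend on how the factors are normalized. We assume the following.
\begin{itemize}
\item[A1)] (Hidden loadings) Customers are i.i.d., and $\xi_i\sim G$ is independent of $(X_i,A_i)$.
\item[A2)] (Hazard model) $\pr(Y_{i,t,l}=1\mid Y_{i,t-1,l}=1,X_i,A_i,\xi_i)=f(\theta_{i,t,l})$. We observe $X_i$, $A_i$ and $Y_{i,t}=Y_{i,t,A_i}$ for $t\le T$.
\item[A3)] (Positivity) $X_i$ has a density $p$, and $\pr(A_i=l\mid X_i)\ge c$ for all $l$.
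\end{itemize}
The observable retention curves are then
\begin{equation}\label{eq:S}
S_{t,l}(x)=\pr(Y_t=1\mid X=x,A=l)=(g_{t,l}\star G)(B^\top x),\qquad g_{t,l}(y)=\prod_{s\le t}f(w_{s,l}\cdot y).
\end{equation}

All dimensions are fixed, with $r\le\min(d,r_2,T)$. We call $\vartheta=(B,\mathcal S,U_2)$ \emph{regular} if $B$ has rank $r$ and, for each $l$, any $r$ of the vectors $w_{1,l},\dots,w_{T,l}$ are linearly independent. Regular parameters form an open set of full measure. Let $W_l$ be the matrix with columns $w_{1,l},\dots,w_{r,l}$. For $I\subset[T]$ with $|I|=r-1$, let $e_{I,l}$ be a unit vector orthogonal to all $w_{s,l}$, $s\in I$. When $r=1$ this means $e_{\emptyset,l}=1$. For $T>r$ define
\begin{equation}\label{eq:Q}
Q_l=\sum_{I\subset[r+1],\ |I|=r-1}\ \frac{e_{I,l}\,e_{I,l}^\top}{\prod_{s\in[r+1]\setminus I}|w_{s,l}\cdot e_{I,l}|}.
\end{equation}

\subsection{Root-$N$ estimability}

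Fix $M$ and the law of $(X,A)$, and let $\mathcal G_K=\{G:\int|\xi|^2dG\le K\}$. We say that $\beta_{t,l}$ is \emph{root-$N$ estimable} at $\vartheta^0$ if for each $K$ there are a neighborhood $\mathcal N$ of $\vartheta^0$ and estimators with
\[
\limsup_{N\to\infty}\ \sup_{\vartheta\in\mathcal N,\,G\in\mathcal G_K}N\,\E|\widehat\beta-\beta_{t,l}|^2<\infty .
\]
We say that it is \emph{singular} at $\vartheta^0$ if, for all $K,R>0$, all neighborhoods $\mathcal N$ and all estimators,
\[
\liminf_{N\to\infty}\ \sup_{\vartheta\in\mathcal N,\,G\in\mathcal G_K}\pr\bigl(\sqrt N\,|\widehat\beta-\beta_{t,l}|>R\bigr)\ge\tfrac12 .
\]

\section{Algorithm}\label{sec:alg}

\subsection{Cancelling the hidden distribution}

All the curves in \eqref{eq:S} are blurred by the same $G$. Let $g,h$ be two of the functions $g_{t,l}$. If kernels satisfy $\kappa_h*g=\kappa_g*h$, then $\kappa_h*(g\star G)=\kappa_g*(h\star G)$ for every $G$. Estimating either side costs a variance of order $N^{-1}\int\kappa^2/p$, so the kernels should decay faster than $\sqrt p$. The next lemma provides them.

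\begin{lemma}\label{lem:kernel}
Let $g=g_{r,l}$ and $h=g_{s,l'}$ with $s\ge r$, and put $m=s-r+1$. For all $w$ near a regular value $w^0$ there are a nonzero entire function $\Psi$ and real kernels $\kappa_g,\kappa_h$, pointwise continuous in $w$, such that
\begin{equation}\label{eq:cross}
\tilde\kappa_g=\Psi\tilde g,\qquad\tilde\kappa_h=\Psi\tilde h,\qquad\kappa_h*g=\kappa_g*h .
\end{equation}
Here $\tilde g,\tilde h$ are continued meromorphically to $\mathbb C^r$. The kernels can be chosen to satisfy, uniformly in $w$, either of the following bounds:
\begin{itemize}
\item[(i)] $|\kappa(y)|\le C\exp(-c|y|^{\rho/(\rho-1)})$, for any prescribed $\rho>m$;
\item[(ii)] $|\kappa(y)|\le C\exp(-y^\top\Sigma'^{-1}y/4)$, for any prescribed $\Sigma'\succ\pi Q_{l'}(w^0)$, when $m=2$.
\end{itemize}
\end{lemma}

Fix a regular $\vartheta^0$. Choose linear coordinates $x=(y,z)$ with $y=B^{0\top}x$ and $z\in\R^{d-r}$. For Gaussian covariates, choose $z$ independent of $y$. If $B$ is near $B^0$, then $B^\top x=V(y+\Gamma z)$ with $V$ near the identity. We absorb $V$ into $w$ and $G$, which at most doubles $K$. Then $S_{t,l}(y,z)=(g_{t,l}\star G)(y+\Gamma z)$.

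We use one of two families of pairs $(g,h)$. The \emph{within-treatment} family up to period $t>r$ consists of $(g_{r,l},g_{s,l})$ for $r<s\le t$. The \emph{between-treatment} family is the single pair $(g_{r,l},g_{r,l'})$. Let $\eta$ collect $\Gamma$ and the vectors $w$ that occur in the family, regarded as free parameters. The corresponding $\beta$'s are smooth functions of $\eta$.

Let $\kappa_0$ be the uniform density on the unit ball of $\R^r$. Let $\chi$ be a bounded, compactly supported density on $\R^{d-r}$ with mean zero and identity covariance. Write $S_g,S_h$ for the true retention curves with the same indices as $g,h$. For a candidate $\eta$ and $a\in\R^r$, let $\mathbf m_\eta(a)$ be the vector with components
\begin{align}
&\iint\chi(z)\bigl\{\kappa_h(a-y-\Gamma z)S_g(y,z)-\kappa_g(a-y-\Gamma z)S_h(y,z)\bigr\}\,dy\,dz\quad\text{for each pair},\label{eq:m1}\\
&\iint z\,\chi(z)\,\kappa_0(a-y-\Gamma z)\,S_{r,l}(y,z)\,dy\,dz .\label{eq:m0}
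\end{align}
When $d=r$, omit $z$ and \eqref{eq:m0}. Fix a dense sequence $(a_n)$ in the unit ball and define the discrepancy $\Delta(\eta)=\{\sum_n2^{-n}|\mathbf m_\eta(a_n)|^2\}^{1/2}$.

\subsection{Balancing weights and grid search}

Each integral above has the form $\int\phi S_{t,l}$ with $\phi$ known. Let $\mathcal F$ be the class of all functions $x\mapsto\prod_{s\le t}f(b_s\cdot x+c_s)$. From $n$ customers, estimate the integral by $n^{-1}\sum_i\gamma_iY_{i,t}$, where $\gamma_i=0$ if $A_i\ne l$ and the other weights minimize
\begin{equation}\label{eq:bal}
\sup_{F\in\mathcal F}\Bigl|\frac1n\sum_i\gamma_iF(X_i)-\int\phi F\Bigr|^2+\frac1{n^2}\sum_i\gamma_i^2 .
\end{equation}
The estimator of $\eta$ has three steps.
\begin{enumerate}
\item Split the customers into $2J-1$ blocks of nearly equal size, where $J=\dim\eta+2$.
\item Take a maximal $N^{-1/2}$-separated grid in a small ball around $\eta^0$. At each grid point, estimate $\Delta(\eta)$ from each block by plugging in the weighted estimates.
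\item Return the grid point $\widehat\eta$ at which the median of the block estimates is smallest.
\end{enumerate}

\section{Statistical theory}

Assumptions A1)--A3) hold throughout. The proofs are in the Appendix.

\subsection{Identification}

\begin{theorem}\label{thm:id}
Let $\vartheta$ be regular and let $G$ be any probability measure on $\R^r$.
\begin{itemize}
\item[(a)] Let $T\ge r+1$. Any model with $r$ customer factors, regular or not, that gives the same law of $(X,A,Y)$ has the same coefficients $\beta_{t,l}$. It also has the same conditional law of $(\theta_{i,t,l})_{t,l}$ given $X_i$.
\item[(b)] If $T=r$ and $r_3=1$, a model with coefficients $2\beta_{t,l}$ gives the same law of $(X,A,Y)$.
\end{itemize}
\end{theorem}

Part (a) determines which treatments have identical slices. It also determines the joint law of one customer's retention curves under all treatments, although each customer receives only one. For example, the fraction of customers for whom a given treatment is best is identified.

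\subsection{The root-$N$ horizon}

We say that the covariates have \emph{tail exponent} $\nu\ge1$ if $c\,e^{-C|x|^\nu}\le p(x)\le C\,e^{-c|x|^\nu}$.

\begin{theorem}\label{thm:horizon}
Let $\vartheta^0$ be regular and let the covariates have tail exponent $\nu$. The following hold at $\vartheta^0$.
\begin{itemize}
\item[(a)] Let $r<t\le T$. If $(t-r)(\nu-1)<1$, then $\beta_{1,l},\dots,\beta_{t,l}$ are root-$N$ estimable for every $l$. If $(t-r)(\nu-1)>1$, then $\beta_{t,l}$ is singular for every $l$.
\item[(b)] Let $t\le r$. If $W_l^{-1}$ and $W_{l'}^{-1}$ share no row up to sign for some $l'$, then $\beta_{t,l}$ is root-$N$ estimable, whatever the value of $\nu$. If $r_3=1$ and $\nu>2$, it is singular.
\end{itemize}
\end{theorem}

The row condition in (b) holds at almost every $\vartheta^0$ once there are two clusters. The negative statements use only the upper bound on $p$, so for bounded covariates they cover every $t>r$. They remain true when $B$, $\mathcal S$, $M$ and the law of $(X,A)$ are known. Nor are they caused by exceptional parameter values. The proof shows that the efficient information for the scale of $v_t$ is zero at almost every $\vartheta$, for every $G\in\mathcal G_K$ whose support has an interior point.

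The mechanism is a count. The transform $\tilde g_{t,l}$ has poles on about $R^{\,t-r+1}$ hyperplanes within distance $R$ of the origin. The transform of any moment function that cancels $G$ must vanish on them. If the moment function has finite variance, its transform is entire of order at most $\nu/(\nu-1)$, which limits the number of its zeros. The horizon is where the two exponents meet.

\subsection{The exact threshold for Gaussian covariates}

Gaussian covariates have $\nu=2$. Periods $t\ge r+2$ are therefore singular, and period $r+1$ lies on the boundary of Theorem~\ref{thm:horizon}.

\begin{theorem}\label{thm:gauss}
Let $\vartheta^0$ be regular and $T\ge r+1$. Let $X$ be nondegenerate Gaussian, and put $\Sigma=\operatorname{Cov}(B^{0\top}X)$. The following hold at $\vartheta^0$.
\begin{itemize}
\item[(a)] If $\Sigma\succ\pi Q_l$, then $\beta_{1,l},\dots,\beta_{r+1,l}$ are root-$N$ estimable.
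\item[(b)] If $\Sigma-\pi Q_l$ has a negative eigenvalue for every $l$, then every $\beta_{r+1,l}$ is singular. If also $r_3=1$, then every $\beta_{t,l}$ is singular.
\end{itemize}
\end{theorem}

At rank one, $Q_l=1/|w_{1,l}w_{2,l}|$, and the theorem takes the following form.

\begin{corollary}
In Theorem~\ref{thm:gauss} let $r=1$, and put $\sigma_l=|\operatorname{Cov}(\beta_{1,l}\cdot X,\ \beta_{2,l}\cdot X)|$. If $\sigma_l>\pi$, then $\beta_{2,l}$ is root-$N$ estimable. If $\sigma_l<\pi$ for all $l$, then every $\beta_{2,l}$ is singular.
\end{corollary}

The threshold lies in a practically relevant range. In the simulations of \citet{gao}, a treatment with $j$ active components has $\sigma_l=6j^2/T^2$. For $T=5$ this is $2.16$ at $j=3$ and $3.84$ at $j=4$.

\section{Discussion}

One lifetime per customer determines the shared structure of the hazard tensor, but the covariate tails decide how much of it can be learned at the parametric rate. Average retention under each treatment remains root-$N$ estimable by inverse probability weighting. What becomes hard past the horizon is separating a customer's own time pattern from the selection of survivors.

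Our guarantees are local in $\vartheta$, and the estimator is meant to show that the rate is attainable; we have not studied its numerical performance. We do not determine the slower rates beyond the horizon. The non-Gaussian cases with $(t-r)(\nu-1)=1$ and the boundary of the Gaussian inequality also remain open. Finally, the proofs use the logistic link, and other links may have different horizons.

\appendix
\section{Proofs}

\subsection{Preliminaries}

For $g(y)=\prod_{s\le t}f(w_s\cdot y)$, let $\dot g$ be the derivative of $g$ with respect to $w$ in a direction $\dot w$. The link $f$ is bounded and holomorphic on $|\im\theta|\le\pi/2$. Hence the convolution of $g$ with a finite signed measure is real analytic. The same holds for $\dot g$ if the measure has a first moment.

When the $w_s$ span $\R^r$, let $\cZ(g)=\{\sum_sc_sw_s:0<c_s<1\}$. This set is open and convex, and appending vectors can only enlarge it. The \emph{tube} over a set consists of the $\lambda$ whose real part lies in it.

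\begin{lemma}\label{lem:tame}
Let $w_1,\dots,w_t$ span $\R^r$ and let $u\in\{g,\dot g\}$. Then $\tilde u$ converges absolutely on the tube over $\cZ(g)$. There is a nonzero polynomial $\Pi$ such that $\Pi(\partial)u$ and its derivatives decay exponentially. The transform of $\Pi(\partial)u$ continues $\Pi\tilde u$ holomorphically to the tube over the convex hull of $\cZ(g)$ and a ball around $0$.
\end{lemma}

Multiples of $\Pi$ have the same property, so one $\Pi$ serves finitely many functions. For integrable $u$, the transform of $u\star G$ at $\ii\omega$ is $\tilde u(\ii\omega)\varphi_G(\omega)$. Here $\varphi_G$ is the characteristic function of $G$, which is nonzero near $0$. We also use
\begin{equation}\label{eq:beta}
\tilde f(\zeta)=\frac{\pi}{\sin\pi\zeta}\quad(0<\re\zeta<1),\qquad\int e^{-\ii\omega\theta}f'(\theta)\,d\theta=\frac{\pi\omega}{\sinh\pi\omega}\ne0 .
\end{equation}

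\subsection{Proof of Theorem~\ref{thm:id}}

For (a), mark the second model by a dagger. Fix $l$ and drop it from the notation. By A3) and analyticity, $S_t=S_t^\dagger$ on all of $\R^d$.

\paragraph{Step 1: directions.}
Let $t\le r$. For almost every $x$, $S_t(\sigma x)\to\prod_{s\le t}\mathbf 1(\beta_s\cdot x>0)$ as $\sigma\to\infty$. This limit equals $1$ on a nonempty open cone. If $\beta_s^\dagger=0$ for some $s\le t$, then $\sup S_t^\dagger<1$, which is impossible. So the same limit formula holds for the second model, and the two open cones coincide.

By duality, $\beta_1,\dots,\beta_t$ and $\beta_1^\dagger,\dots,\beta_t^\dagger$ generate the same simplicial cone. Comparing extreme rays for $t=1,\dots,r$ in turn gives $\beta_s^\dagger=\alpha_s\beta_s$ with $\alpha_s>0$. Thus $B^\dagger=BV$ for a unique invertible $V$, which does not depend on $l$. Replace $(B^\dagger,w^\dagger,\xi^\dagger)$ by $(B,Vw^\dagger,V^{-\top}\xi^\dagger)$, which leaves $\Theta^\dagger$ unchanged. Now $g_t\star G=g_t^\dagger\star G^\dagger$ on $\R^r$ for all $t$. We use coordinates in which $w_1,\dots,w_r$ is the standard basis.

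\paragraph{Step 2: scales.}
Apply $\Pi(\partial)$ to the identities for $t=r$ and $t=r+1$, take Fourier transforms, and eliminate $\varphi_G$ and $\varphi_{G^\dagger}$ near $0$. Lemma~\ref{lem:tame} and analytic continuation give
\[
\tilde g_{r+1}/\tilde g_r=\tilde g_{r+1}^\dagger/\tilde g_r^\dagger\quad\text{on the box }\prod_{s\le r}\bigl(0,\min(1,\alpha_s)\bigr).
\]
Put $b=w_{r+1}$ and $b^\dagger=w_{r+1}^\dagger$. The identity says that
\begin{equation}\label{eq:tilt}
\E f(b\cdot H)=\E f(b^\dagger\cdot H^\dagger),
\end{equation}
where $H$ and $H^\dagger$ have independent coordinates, with densities proportional to $e^{-\lambda_sy}f(y)$ and $e^{-\lambda_sy}f(\alpha_sy)$. By regularity every $b_s$ is nonzero.

Vary $\lambda_s$ alone. The normalizing constant in \eqref{eq:beta} diverges at both ends. So, in probability, $H_s\to+\infty$ as $\lambda_s\downarrow0$ and $H_s\to-\infty$ as $\lambda_s\uparrow1$. In either case the left side of \eqref{eq:tilt} tends to $0$ or $1$. If $b_s^\dagger=0$, the right side would be a constant in $(0,1)$. Hence $b_s^\dagger\ne0$.

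If $\alpha_s>1$, the right side has a limit in $(0,1)$ as $\lambda_s\uparrow1$, a contradiction. If $\alpha_s<1$, letting $\lambda_s\uparrow\alpha_s$ gives the same contradiction with the sides exchanged. Therefore $\alpha_s=1$.

\paragraph{Step 3: the remaining parameters.}
Now $g_r\star G=g_r\star G^\dagger$. Applying $\partial_1\cdots\partial_r$ and \eqref{eq:beta} gives $G=G^\dagger$. For $t>r$, Lemma~\ref{lem:tame} then gives $\Pi\tilde g_t=\Pi\tilde g_t^\dagger$ near $0$, and so on the tube over $(0,1)^r$. Hence $g_t=g_t^\dagger$. Taking successive ratios gives $w_t=w_t^\dagger$. This proves (a).

\paragraph{Step 4: part (b).}
Let $\epsilon$ be standard logistic. By \eqref{eq:beta}, the ratio of the characteristic functions of $\epsilon$ and $\epsilon/2$ is $1/\cosh(\pi\omega/2)$. This is the characteristic function of a symmetric hyperbolic secant variable $\delta$. Thus $f(\theta)=\E f(2\theta+2\delta)$. Replace $U_2$ by $2U_2$ and $\xi$ by $\xi+W_1^{-\top}(\delta_1,\dots,\delta_r)^\top$, with independent copies $\delta_s$. Every $S_{t,l}$ is unchanged. \qed

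\subsection{Proof of the upper bounds in Theorems~\ref{thm:horizon} and~\ref{thm:gauss}}

\paragraph{Step 1: estimating the discrepancy.}
We choose the kernels as follows.
\begin{itemize}
\item For Theorem~\ref{thm:horizon}(a), use the within-treatment family up to $t$ and Lemma~\ref{lem:kernel}(i). Since $\nu<1+1/(t-r)$, there is $\rho>t-r+1$ with $\rho/(\rho-1)>\nu$.
\item For Theorem~\ref{thm:horizon}(b), use the between-treatment family. Here $m=1$, so we may take $\rho>1$ with $\rho/(\rho-1)>\nu$.
\item For Theorem~\ref{thm:gauss}(a), use the within-treatment family up to $r+1$ and Lemma~\ref{lem:kernel}(ii), with $\pi Q_l\prec\Sigma'\prec\Sigma$.
\end{itemize}
The variables $a$, $\Gamma$ and $z$ range over bounded sets. In each case, therefore, all the functions $\phi$ in \eqref{eq:m1} and \eqref{eq:m0} satisfy $\int\phi^2/p\le C$.

\begin{lemma}\label{lem:bal}
The estimator of $\int\phi S_{t,l}$ with weights \eqref{eq:bal} has mean squared error at most $Cn^{-1}\int\phi^2/p$, uniformly in $\vartheta$ and $G$.
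\end{lemma}

By the triangle inequality, every block estimate satisfies $\E\{\widehat\Delta(\eta)-\Delta(\eta)\}^2\le C/N$.

\paragraph{Step 2: linearization.}
Let $(\eta^*,G)$ be the truth. We claim that for $\eta,\eta^*$ near $\eta^0$, uniformly in $G\in\mathcal G_{2K}$,
\begin{equation}\label{eq:lip}
c\,|\eta-\eta^*|\le\Delta(\eta)\le C\,|\eta-\eta^*| .
\end{equation}
By \eqref{eq:cross}, the moments \eqref{eq:m1} and \eqref{eq:m0} equal
\[
\int\chi(z)\,F_1\bigl(a+(\Gamma^*-\Gamma)z\bigr)\,dz\quad\text{and}\quad\int z\,\chi(z)\,F_0\bigl(a+(\Gamma^*-\Gamma)z\bigr)\,dz,
\]
where
\[
F_1=\{\kappa_h*(g^*-g)-\kappa_g*(h^*-h)\}\star G,\qquad F_0=\kappa_0*g^*\star G .
\]
The differences $g^*-g$ and $h^*-h$ are bounded by $C|w^*-w||y|$. Also $\nabla F_0$ is bounded and $\int z\chi=0$. This gives the upper bound in \eqref{eq:lip}.

Suppose the lower bound fails in every neighborhood. Then there are $\eta_n,\eta_n^*\to\eta^0$ and $G_n$ for which $\delta_n=|\eta_n-\eta_n^*|>0$ and $\Delta(\eta_n)/\delta_n\to0$. Along a subsequence, $(\eta_n^*-\eta_n)/\delta_n$ tends to a unit vector $(\dot\Gamma,\dot w)$, and $G_n\to G$ weakly.

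The quotients $(g_n^*-g_n)/\delta_n$ tend to $\dot g$ locally uniformly and are bounded by $C|y|$. The same holds for $h$. The second moment bound gives uniform integrability, and the kernels converge under a common envelope. We may therefore pass to the limit and obtain
\begin{equation}\label{eq:lin}
(\kappa_h*\dot g-\kappa_g*\dot h)\star G=0,\qquad\dot\Gamma^\top\nabla(\kappa_0*g\star G)=0 .
\end{equation}
These hold on a dense subset of the unit ball, and hence everywhere by analyticity.

\paragraph{Step 3: the limit direction is zero.}
Apply $\Pi(\partial)$ to \eqref{eq:lin}, take Fourier transforms, and cancel $\varphi_G$ near $0$. The second equation gives $\dot\Gamma^\top\omega=0$ on an open set, so $\dot\Gamma=0$.

Let $w^1,\dots,w^r$ be the rows of $W_l^{-1}$. By \eqref{eq:beta}, $\tilde g=|\det W_l|^{-1}\prod_s\pi/\sin(\pi w^s\cdot\lambda)$. Its logarithmic derivative in the direction $\dot w$ is
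\begin{equation}\label{eq:D}
\cD_l(\lambda)=-\operatorname{tr}(W_l^{-1}\dot W_l)+\sum_{s\le r}\pi\cot(\pi w^s\cdot\lambda)\,\ell_s(\lambda),\qquad\ell_s(\lambda)=w^s\cdot\dot W_lW_l^{-1}\lambda .
\end{equation}
The first equation in \eqref{eq:lin}, together with \eqref{eq:cross} and analytic continuation, gives
\begin{equation}\label{eq:common}
\widetilde{\dot h}=\cD_l\,\tilde h\quad\text{on the tube over }\cZ(h),\text{ for each pair.}
\end{equation}
A nonzero linear form cannot vanish on an open piece of the hyperplane $\{w^s\cdot\lambda=1\}$. So either $\ell_s=0$, or $\cD_l$ has a pole along this hyperplane.

\emph{Within-treatment family.} Take coordinates with $W_l$ equal to the identity, so that $\cZ(g)=(0,1)^r$. Let $b=w_{r+1,l}$ and $h_\pm(y)=g(y)f(\pm b\cdot y)$. Since $h_++h_-=g$, equation \eqref{eq:common} holds on $(0,1)^r$ for both $h_+$ and $h_-$.

Let $\lambda^0$ lie in the relative interior of the facet $\lambda_s=1$. For small $\varepsilon>0$ we have $\lambda^0-\varepsilon\operatorname{sign}(b_s)\,b\in(0,1)^r$. Thus $\lambda^0$ lies in $\cZ(h_+)$ or in $\cZ(h_-)$. For that choice of $h_\pm$, both transforms in \eqref{eq:common} are continuous at $\lambda^0$, and $\tilde h_\pm(\lambda^0)>0$. Hence $\cD_l$ stays bounded as $\lambda\to\lambda^0$ within the cube, and $\ell_s(\lambda^0)=0$.

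It follows that every $\ell_s$ vanishes, so $\dot W_l=0$ and $\cD_l=0$. Now \eqref{eq:common} gives $\dot g_{s,l}=0$ for $r<s\le t$. Induction on $s$ gives $\dot w_{s,l}=0$.

\emph{Between-treatment family.} Here \eqref{eq:common} says that $\cD_l=\cD_{l'}$. Suppose $\ell_s\ne0$. Then $\{w^s\cdot\lambda=1\}$ is polar for $\cD_{l'}$. So some row of $W_{l'}^{-1}$ equals $nw^s$ for a nonzero integer $n$, and the linear form attached to that row is nonzero. The same argument in the other direction shows that some row of $W_l^{-1}$ equals $n'nw^s$ for a nonzero integer $n'$. The rows are linearly independent, so $n'n=1$. This contradicts the row condition. Hence $\dot W_l=0$, and by symmetry $\dot W_{l'}=0$.

In both cases $(\dot\Gamma,\dot w)=0$, although it is a unit vector. This proves \eqref{eq:lip}.

\paragraph{Step 4: the grid search.}
A median errs by more than $u/\sqrt N$ only if at least $J$ blocks do. By Chebyshev's inequality this has probability at most $Cu^{-2J}$. Some grid point lies within $N^{-1/2}$ of $\eta^*$, and there $\Delta\le C/\sqrt N$.

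Suppose $u\le\sqrt N|\widehat\eta-\eta^*|<2u$ with $u$ large. By \eqref{eq:lip}, the median errs by at least $cu/\sqrt N$ at one of the $O(u^{\dim\eta})$ grid points within $2u/\sqrt N$ of $\eta^*$. This has probability at most $Cu^{\dim\eta-2J}$. Summing over dyadic $u$ gives $N\E|\widehat\eta-\eta^*|^2\le C$. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:horizon} and~\ref{thm:gauss}}

In this section $\nu>1$ and $q=\nu/(\nu-1)$. We index $w$, $g$, $e_I$ and $Q$ by clusters rather than treatments.

\paragraph{Step 1: a generic base point.}
Call a regular $\vartheta$ \emph{generic} if, for each $k$ and each $I\subset[T]$ with $|I|=r-1$, the numbers
\[
w_{s,k'}\cdot e_{I,k},\qquad(s,k')\notin I\times\{k\},
\]
are linearly independent over $\mathbb Q$.

Almost every $\vartheta$ is generic. Indeed, an integer relation says that the determinant with columns $(\mathcal S_kv_s)_{s\in I}$ and $\sum n_{s,k'}\mathcal S_{k'}v_s$ vanishes, and this is a nonzero polynomial in $\vartheta$. If $n_{s,k'}\ne0$ for some $k'\ne k$, choose $U_2$ with $\sum_sn_{s,k'}v_s\ne0$ and move the last column freely through $\mathcal S_{k'}$. Otherwise move it through some $v_s$ with $s\notin I$, using $r_2\ge r$.

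The hypotheses of the negative statements are open conditions. So we may fix a generic $\vartheta$ in the interior of $\mathcal N$ that satisfies them. Fix also a $G$ with $\int|\xi|^2dG<K$ whose support has an interior point. Let $O=(X,A,Y)$ be one observation under $(\vartheta,G)$, and let $Z=B^\top X$.

\paragraph{Step 2: moment functions.}
Let $\psi(O)$ be square integrable with $\E(\psi\mid\xi)=0$. Since the path is monotone, we can write $\psi=\sum_{t=0}^T\psi_t(X,A)Y_t$. Define signed measures on $\R^r$ by
\[
\phi_{t,k}(E)=\E\bigl[\psi_t(X,A)\,\mathbf 1\{k(A)=k,\ Z\in E\}\bigr].
\]
Given $(X,A)$, every lifetime has probability at least $ce^{-C|Z|}$. Hence $\E\,\psi_t^2e^{-C|Z|}<\infty$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:growth}
\int e^{-\mu\cdot y}\,|\phi_{t,k}|(dy)\le C\bigl(\E e^{C|Z|-2\mu\cdot Z}\bigr)^{1/2}\le
\begin{cases}C\exp(C|\mu|^q)&\text{in general},\\ C\exp(\mu^\top\Sigma\mu+C|\mu|)&\text{for Gaussian }X.\end{cases}
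\end{equation}
Here $\Sigma=\operatorname{Cov}(Z)$. The transforms $\tilde\phi_{t,k}$ are entire and obey the same bounds. With $g_{0,k}=1$, the condition $\E(\psi\mid\xi)=0$ reads
\begin{equation}\label{eq:ann}
\sum_k\sum_{t=0}^T\int g_{t,k}(y+\xi)\,\phi_{t,k}(dy)=0 .
\end{equation}
It holds on the support of $G$, and so for all $\xi\in\R^r$ by analyticity.

\paragraph{Step 3: forced zeros.}
Fix $k$. Suppose that the largest $t$ with $\phi_{t,k}\ne0$ exceeds $r$, and write $\phi=\phi_{t,k}$. Fix $I\subset[t]$ with $|I|=r-1$, and let $e=\pm e_{I,k}$. We show that $\tilde\phi$ vanishes on every complex hyperplane
\begin{equation}\label{eq:zeros}
\lambda\cdot e=\gamma,\qquad\gamma=\sum_{s\in[t]\setminus I}n_s|w_{s,k}\cdot e|,\qquad n_s\in\{1,2,\dots\}.
\end{equation}

Put $\xi=\xi_0+\sigma e$ in \eqref{eq:ann} and let $\sigma\to\infty$. The factors $f$ with index in $I\times\{k\}$ do not depend on $\sigma$. For any other factor $f(\theta)$, with vector $w$, let $\epsilon=\operatorname{sign}(w\cdot e)$ and $\zeta=e^{-\epsilon\theta}$. The factor equals $1/(1+\zeta)$ or $\zeta/(1+\zeta)$. In either case the coefficient of $\zeta^n$ is $\pm1$ for all $n\ge1$. Truncation below degree $n$ has error at most $\zeta^n$, for every $\zeta>0$.

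All the measures have exponential moments of every order. So the left side of \eqref{eq:ann} has an asymptotic expansion in terms $e^{-\gamma\sigma}$, where $\gamma$ ranges over a discrete set. Every coefficient must vanish.

Take $\gamma$ as in \eqref{eq:zeros}. By genericity it arises only from cluster $k$ and only from the powers $n_s$. It therefore arises only from periods $t'\le t$ with $[t]\setminus I\subset[t']$. Put $b=\sum_sn_s\epsilon_sw_{s,k}$, and $u_s=w_{s,k}\cdot\xi_0$ for $s\in I$. After removing the common factor $\pm e^{-b\cdot\xi_0}$, we find
\[
\sum_{t'}\int e^{-b\cdot y}\prod_{s\in I,\ s\le t'}f(w_{s,k}\cdot y+u_s)\,\phi_{t',k}(dy)=0\qquad\text{for all }u\in\R^I .
\]
A term with $t'<t$ occurs only if $t\in I$, and then it does not depend on $u_t$. Applying $\prod_{s\in I}\partial/\partial u_s$ leaves
\[
\int e^{-b\cdot y}\prod_{s\in I}f'(w_{s,k}\cdot y+u_s)\,\phi(dy)=0 .
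\]
Take the Fourier transform in $u$ and use \eqref{eq:beta}. This gives $\tilde\phi(b+\ii\sum_{s\in I}\omega_sw_{s,k})=0$ for all real $\omega$, and hence for all complex $\omega$. These points fill the hyperplane \eqref{eq:zeros}, because $b\cdot e=\gamma$.

\paragraph{Step 4: counting the zeros.}
Let $m=t-r+1$, and abbreviate $e_I=e_{I,k}$. Take $v\in\R^r$ with $v\cdot e_I\ne0$ for all $I$. By regularity, distinct sets $I$ give nonparallel $e_I$. So for almost every $\lambda^0\in\R^r$, the line $\lambda^0+\R v$ meets the hyperplanes \eqref{eq:zeros} in distinct points, and $\tilde\phi(\lambda^0)\ne0$. Fix such a point and set $F(\zeta)=\tilde\phi(\lambda^0+\zeta v)$. Counting lattice points in simplices shows that $F$ has at least
\begin{equation}\label{eq:count}
R^m\sum_I\frac{|v\cdot e_I|^m}{m!\,\prod_{s\in[t]\setminus I}|w_{s,k}\cdot e_I|}-O(R^{m-1})
\end{equation}
zeros in $(0,R]$. By \eqref{eq:growth} and Jensen's formula it has only $O(R^q)$. Thus $m\le q$, that is,
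\begin{equation}\label{eq:necessary}
(t-r)(\nu-1)\le1 .
\end{equation}

For Gaussian $X$ this leaves $t=r+1$, and \eqref{eq:count} becomes $\frac12v^\top Q_kv\,R^2-O(R)$. Let $H(\zeta)=F(\sqrt\zeta)$ on $\re\zeta\ge0$, $|\zeta|\ge1$. Carleman's formula \citep[\S3.7]{titch} states that the zeros $r_ne^{\ii\alpha_n}$ of $H$ satisfy
\begin{align*}
\sum_{1<r_n<R}\Bigl(\frac1{r_n}-\frac{r_n}{R^2}\Bigr)\cos\alpha_n
&=\frac1{2\pi}\int_1^R\Bigl(\frac1{u^2}-\frac1{R^2}\Bigr)\log|H(\ii u)H(-\ii u)|\,du\\
&\quad+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|H(Re^{\ii\alpha})|\cos\alpha\,d\alpha+O(1).
\end{align*}
All terms on the left are nonnegative, and the positive zeros contribute at least $\frac12v^\top Q_kv\log R-O(1)$. Since $\re\sqrt{\pm\ii u}=\sqrt{u/2}$, the bound \eqref{eq:growth} gives
\[
\log|H(\ii u)H(-\ii u)|\le v^\top\Sigma v\,u+O(\sqrt u).
\]
It also shows that the term over the arc is bounded above. The right side is therefore at most $(2\pi)^{-1}v^\top\Sigma v\log R+O(1)$. Hence $\pi v^\top Q_kv\le v^\top\Sigma v$ for a dense set of $v$, and so
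\begin{equation}\label{eq:necessary2}
\Sigma\succeq\pi Q_k .
\end{equation}

\paragraph{Step 5: zero information.}
Let $t_0$ be a period claimed to be singular. Let $\dot\ell(O)$ be the score of the path $v_{t_0}\mapsto(1+\varepsilon)v_{t_0}$. This path multiplies every $\beta_{t_0,l}$ by $1+\varepsilon$ and does not affect earlier periods. For $\psi$ as in Step 2,
\begin{equation}\label{eq:orth}
\E(\psi\dot\ell)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\sum_k\sum_{t\ge t_0}\int(g_{t,k}^\varepsilon\star G)\,d\phi_{t,k}.
\end{equation}
If $t_0>r$, then \eqref{eq:necessary} and \eqref{eq:necessary2} show that all the measures in this sum are zero.

If $t_0\le r$, there is one cluster, and the same two conditions give $\phi_t=0$ for $t>r$. Apply $\partial_1\cdots\partial_t$ to \eqref{eq:ann} in the coordinates $w_s\cdot\xi$, successively for $t=r,r-1,\dots,1$. By \eqref{eq:beta}, the image of $\phi_t$ under $y\mapsto(w_s\cdot y)_{s\le t}$ is zero. The function $g_t^\varepsilon\star G$ depends only on these coordinates. So \eqref{eq:orth} vanishes in this case too.

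Let $\mathcal T$ be the linear space of all $\E\{\varsigma(\xi)\mid O\}$, where $\varsigma$ is bounded with mean zero. If $\psi\perp\mathcal T$ in $L^2$, then $\E(\psi\mid\xi)$ is constant. Subtracting this constant and using the above gives $\psi\perp\dot\ell$. Thus $\dot\ell$ lies in the closure of $\mathcal T$.

\paragraph{Step 6: two hypotheses.}
Given $\delta>0$, choose $\varsigma$ with $\|\dot\ell-\E(\varsigma\mid O)\|_2\le\delta$. Let $P_\varepsilon$ be the law of $O$ under $(1+\varepsilon)v_{t_0}$ and the mixing law $(1-\varepsilon\varsigma)G$. For small $\varepsilon$ this parameter lies in $\mathcal N\times\mathcal G_K$.

The score of this path at $0$ has norm at most $\delta$. Its complete-data score is bounded by $C(1+|X|+|\xi|)$. Dominated convergence therefore gives $\|\sqrt{dP_\varepsilon}-\sqrt{dP_0}\|_2\le\delta\varepsilon$ for small $\varepsilon$.

Take $\varepsilon=3R/(|\beta_{t_0,l}|\sqrt N)$. The two values of $\beta_{t_0,l}$ are then $3R/\sqrt N$ apart, while the total variation distance between $P_\varepsilon^N$ and $P_0^N$ is at most $3R\delta/|\beta_{t_0,l}|$. Under one of the two hypotheses, any estimator errs by more than $R/\sqrt N$ with probability at least $\frac12(1-3R\delta/|\beta_{t_0,l}|)$. Let $N\to\infty$ and then $\delta\to0$. \qed

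\subsection{Proof of Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:tame}}

For $0<c<1$ we have $e^{-c\theta}f(\theta)\le e^{-\min(c,1-c)|\theta|}$. The $w_s$ span $\R^r$, so $e^{-\mu\cdot y}g(y)$ decays exponentially for $\mu\in\cZ(g)$. Also $|f^{(n)}|\le C_nf$, so $u$ and each of its derivatives is $O((1+|y|)g)$. This gives convergence and justifies integration by parts.

Choose a normal $e$ to each hyperplane spanned by a subset of the $w_s$, and let $\Pi_0(\lambda)=\prod_e\lambda\cdot e$. Then $\Pi_0(\partial)g$ is a linear combination of terms $\prod_sf^{(n_s)}(w_s\cdot y)$. In each term, $\partial_e$ has acted on some factor with $w_s\cdot e\ne0$. So the vectors with $n_s\ge1$ do not all lie in one of the hyperplanes, and therefore they span $\R^r$. As $|f^{(n)}(\theta)|\le C_ne^{-|\theta|}$ for $n\ge1$, the term and its derivatives decay exponentially.

The function $\dot g$ is a sum of linear forms times products of the same kind. Take $\Pi=\Pi_0^2$. At most one derivative acts on the linear form, so a full copy of $\Pi_0(\partial)$ acts on the product. The last claim follows because the region of absolute convergence of a Laplace transform is convex. \qed

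\subsubsection{Proof of Lemma~\ref{lem:kernel}}

Consider $h(y)=\prod_{s\le t}f(w_s\cdot y)$ with $t\ge r$, where any $r$ of the $w_s$ are independent. For $I\subset[t]$ with $|I|=r-1$, let
\[
\gamma_{I,n}=\sum_{s\in[t]\setminus I}n_s|w_s\cdot e_I|\quad(n_s\in\{0,1,\dots\}),\qquad\Lambda_I=\{\pm\gamma_{I,n}\}.
\]
We first locate the poles of $\tilde h$.

\begin{lemma}\label{lem:poles}
The transform $\tilde h$ continues meromorphically to $\mathbb C^r$. Locally uniformly in $w$,
\[
|\tilde h(\lambda)|\le Ce^{C|\lambda|}\prod_I\bigl\{1+\dist(\lambda\cdot e_I,\Lambda_I)^{-1}\bigr\}.
\]
\end{lemma}

\begin{proof}
The hyperplanes $w_s\cdot y=0$ cut $\R^r$ into pointed cones whose edges are spanned by vectors $\pm e_I$. Triangulate these cones without new edges. Consider one simplicial cone, with generators $e_j=\pm e_{I_j}$, $j\le r$. The sets $I_j$ are distinct.

Write $y=\sum_jy_je_j$ with $y_j\ge0$, and put $x_{sj}=\exp(-|w_s\cdot e_j|y_j)$ for $s\notin I_j$. On the cone, $h=F(x)$. Here $F$ is a product over $s$ of factors $1/(1+\zeta_s)$ or $\zeta_s/(1+\zeta_s)$, with $\zeta_s=\prod_jx_{sj}$. This function is holomorphic near the closed unit cube, so $|\partial^\alpha F|\le\alpha!\,C^{1+|\alpha|}$ on the cube.

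Let $T_j$ be the Taylor projection at $0$ onto degrees below $n$ in the variables $(x_{sj})_s$. Expand
\[
F=\sum_{E\subset[r]}\ \prod_{j\in E}T_j\prod_{j\notin E}(1-T_j)\,F .
\]
Let $a=\min_{I,\,s\notin I}|w_s\cdot e_I|>0$. By the integral form of the remainder, $h$ is a sum of at most $C^n$ terms of the form
\[
\prod_{j\in E}e^{-\gamma_jy_j}\cdot\mathcal R\bigl((y_j)_{j\notin E}\bigr),\qquad0\le\gamma_j\in\Lambda_{I_j},\qquad|\mathcal R|\le C^n\prod_{j\notin E}e^{-any_j}.
\]
Integrate such a term against $e^{-\lambda\cdot y}$, first in the region where all $\re\lambda\cdot e_j>0$. The result is $\prod_{j\in E}(\lambda\cdot e_j+\gamma_j)^{-1}$ times a function that is holomorphic and bounded by $C^n$ where all $\re\lambda\cdot e_j>1-an$.

As $n$ is arbitrary, this continues the cone integral to $\mathbb C^r$. The continuation agrees with the integral over $\cZ(h)$, because the region of absolute convergence is convex. Take $n=\lceil(|\lambda|+2)/a\rceil$ and sum over the cones.
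\end{proof}

\paragraph{Removing the poles.}
Let $m=t-r+1$, and define
\[
P_I(\zeta)=\zeta\prod_{n\ne0}\bigl\{1-(\zeta/\gamma_{I,n})^{2m}\bigr\},\qquad P_h(\lambda)=\prod_IP_I(\lambda\cdot e_I).
\]
Put $D_I=1/(m!\prod_{s\notin I}|w_s\cdot e_I|)$, and let $n_I(x)$ be the number of $n\ne0$ with $\gamma_{I,n}\le x$. Then $n_I(x)\le D_Ix^m+Cx^{m-1}$, and the second term can be omitted if $m=1$. Hence
\[
\log\Bigl|\frac{P_I(\zeta)}{\zeta}\Bigr|\le\sum_{n\ne0}\log\Bigl(1+\frac{|\zeta|^{2m}}{\gamma_{I,n}^{2m}}\Bigr)
=\int_0^\infty\frac{2m|\zeta|^{2m}\,n_I(x)}{x\,(x^{2m}+|\zeta|^{2m})}\,dx\le\pi D_I|\zeta|^m+C|\zeta|^{m-1}.
\]
Since $P_I$ vanishes on $\Lambda_I$, Cauchy's estimate gives
\[
|P_I(\zeta)|/\dist(\zeta,\Lambda_I)\le\max_{|\zeta'-\zeta|\le2}|P_I(\zeta')| .
\]
By Lemma~\ref{lem:poles}, $P_h\tilde h$ is locally bounded, and so it is entire. Both $P_h$ and $P_h\tilde h$ are bounded in modulus by
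\begin{equation}\label{eq:P}
C\exp\Bigl\{\pi\sum_ID_I|\lambda\cdot e_I|^m+C|\lambda|^{m-1}+C|\lambda|\Bigr\}.
\end{equation}
The same construction applies to $g=g_{r,l}$ with $m=1$. There $P_g$ and $P_g\tilde g$ are $O(e^{C|\lambda|})$.

\paragraph{Damping.}
Set $\Psi=\Omega P_gP_h$, with $\Omega$ chosen below. Let $\Phi$ be any of the entire functions $\Psi\tilde g$, $\Psi\tilde h$ and $\Psi\tilde g\tilde h$.

For (i), we use the nontriviality of the Gelfand--Shilov spaces $S_\alpha^{1-\alpha}$ \citep[Ch.~IV, \S8]{gs}. After a rotation it says that for each $\rho>1$ there is a nonzero entire function with
\[
|\Omega_0(\zeta)|\le C\exp(C|\re\zeta|^\rho-c|\im\zeta|^\rho).
\]
Multiplying by $\overline{\Omega_0(\bar\zeta)}$ makes it real on $\R$. Let $\Omega(\lambda)=\prod_j\Omega_0(\lambda_j)$. Since $\rho>m$, we get $|\Phi|\le C\exp(C|\mu|^\rho-c|\omega|^\rho)$.

For (ii), let $\Omega(\lambda)=\exp(\lambda^\top\Sigma'\lambda/2)$. By \eqref{eq:Q}, the leading exponent in \eqref{eq:P} is $\frac\pi2(\mu^\top Q_{l'}\mu+\omega^\top Q_{l'}\omega)$. Therefore
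\[
\log|\Phi|\le\tfrac12\mu^\top(\Sigma'+\pi Q_{l'})\mu-\tfrac12\omega^\top(\Sigma'-\pi Q_{l'})\omega+C(1+|\lambda|)\le\mu^\top\Sigma'\mu-c|\omega|^2+C .
\]

\paragraph{Inversion.}
By Cauchy's theorem, the integral
\[
(2\pi)^{-r}\int e^{(\mu+\ii\omega)\cdot y}\,\Phi(\mu+\ii\omega)\,d\omega
\]
does not depend on $\mu$. For $\Phi=\Psi\tilde g$ and $\Phi=\Psi\tilde h$ it defines the real functions $\kappa_g$ and $\kappa_h$. Minimizing the resulting bound over $\mu$ gives (i). Taking $\mu=-\Sigma'^{-1}y/2$ gives (ii).

The transform of $\kappa_h*g$ over $\cZ(g)$ and that of $\kappa_g*h$ over $\cZ(h)$ are both $\Psi\tilde g\tilde h$. Its inverse transform does not depend on $\mu$, so the two convolutions agree.

Finally, choose the $e_I$ continuously in $w$. Then $\Psi\tilde g$ and $\Psi\tilde h$ are continuous in $w$ for $\lambda$ in fixed open subsets of their tubes. They are uniformly bounded on compact sets, so Vitali's theorem gives continuity in $w$ for every $\lambda$. Dominated convergence transfers this to the kernels. \qed

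\subsubsection{Proof of Lemma~\ref{lem:bal}}

The curve $S_{t,l}$ is a mixture of members of $\mathcal F$. Given the covariates and treatments, the squared bias is therefore at most the first term of \eqref{eq:bal}, and the variance is at most the second. The minimum of \eqref{eq:bal} is no larger than its value at the oracle weights
\[
\gamma_i^*=\frac{\mathbf 1(A_i=l)\,\phi(X_i)}{p(X_i)\,\pr(A_i=l\mid X_i)} .
\]
These satisfy $\E\gamma_i^*F(X_i)=\int\phi F$ and $\E\gamma_i^{*2}\le C\int\phi^2/p$.

The class $\mathcal F$ is a product of $t$ VC-subgraph classes bounded by $1$, so its uniform covering numbers are polynomial. Hence $\gamma^*\mathcal F$, with envelope $|\gamma^*|$, has a bounded uniform entropy integral. For such a class, the expected squared supremum of the centered empirical mean is at most $C/n$ times the second moment of the envelope \citep[Theorem~2.14.1]{vw}. So at $\gamma^*$ both terms of \eqref{eq:bal} have expectation at most $Cn^{-1}\int\phi^2/p$. \qed

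\end{document}
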